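\documentclass[onecolumn]{IEEEtran}

\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Property}{Property}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An Exchange Argument for Optimal Patching\\ in Clustered Malware Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malware spreads at different rates in different parts of a network, and the patches that stop it consume scarce resources. For a mean-field epidemic with several types of nodes, Eshghi, Khouzani, Sarkar and Venkatesh used Pontryagin's Maximum Principle to determine the form of an optimal patching rate. It has a single threshold if the patching cost is concave. If the cost is strictly convex, it is identically zero or falls continuously to zero with no intermediate plateau. This paper gives an elementary proof that treats replicative and non-replicative patching together and uses no Hamiltonian or adjoint equations. One comparison lemma shows that patching earlier reduces the damage, and five short exchanges then give the structure. In addition to the connectivity and regularity assumptions of the original, the proof excludes dispatchers whose only effect is to immunize nodes that the malware cannot reach. The original proof excludes them tacitly, and examples show that the theorem can fail in their presence.
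\end{abstract}

\section{Introduction}\label{sec:intro}

A worm turns every device that it captures into a new source of infection. Security patches interrupt this process by immunizing susceptible nodes and, in some cases, healing infective ones. They are carried by \emph{dispatchers}, which are either a fixed set of nodes (\emph{non-replicative} patching) or all the nodes patched so far (\emph{replicative} patching). Since each transmission uses bandwidth and energy, the manager of the network has to decide how intensely to patch, and when.

Khouzani, Sarkar and Altman~\cite{dispatch,evolution} answered this question for homogeneously mixing networks. Eshghi, Khouzani, Sarkar and Venkatesh~\cite{EKSV} extended the answer to networks with many types of nodes, each with its own contact rates, control and patching cost. Their main result~\cite[Theorems 2 and 3]{EKSV} is that the shape of the optimal control of a type is determined by the patching cost of that type alone. With a concave cost, it patches at full rate and then stops. With a strictly convex cost, it passes between these two phases continuously and strictly monotonically. The proof applies Pontryagin's Maximum Principle separately to the two settings. In each, it derives the adjoint equations, finds the signs of combinations of the adjoint functions by a backward-in-time case analysis, and differentiates a switching function. We know of no simpler proof in the literature. The recent bang-bang theorem of Moschen and Aronna~\cite{MA}, for metapopulation vaccination with linear costs, also rests on the signs of adjoint functions.

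Direct arguments in favor of acting early are known in neighboring problems. In the message forwarding models of Altman, Ba\c{s}ar and De~Pellegrini~\cite{ABD,DAB}, threshold policies arise because the state is a monotone function of the integrated control. Penn and Donnelly~\cite{PD} prove that total infections in a multi-group SIR model decrease with vaccination effort. Almeida, Ducasse and Paparelli~\cite{ADP} use comparison principles to show that a stock of vaccine is best used at the outset. Our starting point is the same idea. These results do not cover the model of~\cite{EKSV}, however, in which a competing infection, partial healing, nonlinear costs and replication are all present. Replication is the main obstacle: patching earlier creates more dispatchers, and these then incur more cost.

We remove this obstacle with a change of clock. The control of each type is written as a function of the \emph{dispatcher-time} that the type has accumulated. The cost of carrying out such a schedule in full does not depend on the course of the epidemic, and one comparison lemma shows that advancing a schedule reduces the damage. The theorem then follows from five modifications of an optimal schedule, each of which takes a few lines. A single argument serves both settings, and its only tools beyond calculus are the existence theorem for differential equations and Gronwall's inequality. The devices involved are classical: integrated controls as variables~\cite{Goh}, time changes by an accumulated rate~\cite[Ch.~6]{EK}, comparison for cooperative systems~\cite[Ch.~3]{Smith}, and rearrangement~\cite[Ch.~X]{HLP}.

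The statement in~\cite{EKSV} needs two corrections, which our Theorem~\ref{thm:main} includes. First, in the strictly convex case the optimal control may be identically zero. Second, one must exclude \emph{degenerate} types, whose dispatchers only immunize nodes that the malware cannot reach. The proof in~\cite{EKSV} uses this exclusion without stating it, and both parts of the theorem are false without it. We set up the model in \S\ref{sec:model}, prove the theorem in \S\ref{sec:optimal}, and show what does and does not survive for degenerate types in \S\ref{sec:degenerate}.

\section{System Model and Objective Formulation}\label{sec:model}

We recall the dynamics of~\cite{EKSV} in a notation common to both settings (\S\ref{subsec:dynamics}), record the basic bounds on the states (\S\ref{subsec:observations}), and state the optimization problem (\S\ref{subsec:objective}).

\subsection{Dynamics of non-replicative and replicative patching}\label{subsec:dynamics}

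There are $M$ types of nodes, observed over a time window $[0,T]$. The fractions of \textbf{susceptible}, \textbf{infective} and \textbf{recovered} nodes of type $j$ are $S_j$, $I_j$ and $R_j$. Their initial values $S_j^0,I_j^0,R_j^0$ are non-negative and sum to $1$. The fraction of dispatchers is
\[
D_j(t)=R_j^0\quad\text{(non-replicative patching)},\qquad D_j(t)=R_j(t)\quad\text{(replicative patching)}.
\]
Dispatchers of type $j$ transmit at the normalized rate $u_j(t)\in[0,1]$. A control $\bu=(u_1,\dots,u_M)$ is \emph{admissible} if it has finitely many discontinuities. Let $\beta_{kj}\ge0$ and $\bar\beta_{kj}\ge 0$ be the contact rates from type $k$ to type $j$ for the malware and the patch, and let $\pi_{kj}\in[0,1]$ be the efficacy of healing. Then
\begin{equation}\label{eq:sys}
\dot S_j=-(a_j+b_j)S_j,\qquad \dot I_j=a_jS_j-c_jI_j,\qquad \dot R_j=b_jS_j+c_jI_j,
\end{equation}
where the rates of infection, immunization and healing are
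\[
a_j=\sum_{k}\beta_{kj}I_k,\qquad b_j=\sum_{k}\bar\beta_{kj}D_ku_k,\qquad c_j=\sum_{k}\pi_{kj}\bar\beta_{kj}D_ku_k .
\]
Differential relations are understood almost everywhere. Bold letters denote vectors, which are compared componentwise.

As in~\cite{EKSV}, we assume throughout that the infection reaches every type: for each $j$ there is a chain $j_0,\dots,j_d=j$, with $d\ge0$, such that $I_{j_0}^0>0$ and $\beta_{j_{l-1}j_l}S^0_{j_l}>0$ for $1\le l\le d$.

\begin{Definition}\label{def:types}
A type $i$ is \emph{effective} if there is a $j$ with $\bar\beta_{ij}>0$ such that either $\pi_{ij}>0$, or $\beta_{kj}S_j^0>0$ for some $k$. It is \emph{inert} if $\bar\beta_{ij}(S_j^0+\pi_{ij})=0$ for all $j$. It is \emph{degenerate} if it is neither.
\end{Definition}

Thus an effective type can patch a node that is infected or at risk, and an inert type can patch nobody. There are no degenerate types in the usual case where $\beta_{jj}>0$ for all $j$.

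\subsection{Key observations}\label{subsec:observations}

The letters $K$ and $\kappa$ denote positive constants, which may change from line to line. They depend only on the rates, the initial state, $T$, and the functions $f$ and $L$ below, and never on the controls. We use the following standard test for non-negativity, in which $\xi^-=\max(-\xi,0)$.

\begin{Property}\label{prop:sign}
Let $\xi_1,\dots,\xi_d$ be Lipschitz functions of $t\ge 0$ with $\xi_k(0)\ge0$, and put $n=\sum_k\xi_k^-$. Suppose that, for some constant $A$ and each $k$, $\dot\xi_k\ge-An$ wherever $\xi_k<0$. Then all the $\xi_k$ are non-negative.
\end{Property}

Indeed, $n(0)=0$ and $\dot n\le dAn$, so $n\equiv0$ by Gronwall's inequality. A first consequence is the next result, whose routine proof is in the appendix.

\begin{Theorem}\label{thm:states}
For every measurable $\bu:[0,T]\to[0,1]^M$, the system~\eqref{eq:sys} has a unique solution on $[0,T]$. The states are non-negative, $S_j+I_j+R_j=1$, each $R_j$ is non-decreasing, and
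\[
\kappa S_j^0\le S_j(t)\le S_j^0,\qquad I_j(t)\ge\kappa t^M .
\]
\end{Theorem}

\subsection{The optimality objective}\label{subsec:objective}

The aggregate cost is the sum of the \emph{damage} $G$ and the patching cost:
\begin{equation}\label{eq:cost}
J(\bu)=G(\bu)+\sum_j\int_0^T D_j\,h_j(u_j)\,dt,\qquad G(\bu)=\int_0^T\bigl(f(\bI)-L(\bR)\bigr)\,dt .
\end{equation}
Here $f$ and $L$ are continuously differentiable on $[0,1]^M$, $L$ is non-decreasing in each argument, and $\partial f/\partial I_j>0$ on $(0,1]^M$ for all $j$.\footnote{This is the sense in which~\cite{EKSV} uses its differentiability and monotonicity assumptions. Continuous derivatives are needed for the Maximum Principle, and the strict sign is invoked in its Lemmas 1 and 3.} Each $h_j$ is differentiable on $[0,1]$, with $h_j(0)=0$ and $h_j>0$ on $(0,1]$.

\underline{\textbf{Problem Statement}:} In either setting, minimize $J(\bu)$ over all admissible controls.

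\section{Optimal Non-Replicative and Replicative Patching}\label{sec:optimal}

\subsection{Framework for comparing controls}\label{subsec:framework}

Define the \emph{clock} and the cumulative \emph{dose} of type $j$ by
\[
\theta_j(t)=\int_0^tD_j\,ds,\qquad V_j(t)=\int_0^tD_ju_j\,ds .
\]
Since $D_j$ is non-negative and non-decreasing, $\theta_j$ is strictly increasing once it is positive. Put
\[
B_j=\sum_k\bar\beta_{kj}V_k,\qquad C_j=\sum_k\pi_{kj}\bar\beta_{kj}V_k,\qquad q_j=e^{-(B_j-C_j)},
\]
so that $\dot B_j=b_j$ and $\dot C_j=c_j$. In the variables $x_j=e^{B_j}S_j$ and $y_j=e^{C_j}I_j$, the dynamics become
\begin{equation}\label{eq:xy}
\dot x_j=-a_jx_j,\qquad \dot y_j=q_ja_jx_j,\qquad \dot\theta_j=D_j .
\end{equation}
The control no longer appears explicitly. The right sides of~\eqref{eq:xy}, like the states $\bS,\bI,\bR$, are smooth functions of $(\bx,\by,\bV)$, and by Theorem~\ref{thm:states} this vector stays in a fixed bounded set.

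A \emph{schedule} is a function $w:\mathbb{R}\to[0,1]$ that has finitely many discontinuities and vanishes on $(-\infty,0]$. Its primitive $W(\sigma)=\int_0^\sigma w$ is non-decreasing and $1$-Lipschitz. A control $\bu$ \emph{follows} the schedules $\bw=(w_1,\dots,w_M)$ if $u_j(t)=w_j(\theta_j(t))$ whenever $\theta_j(t)>0$. In that case the substitution $\sigma=\theta_j(t)$ gives
\begin{equation}\label{eq:subst}
V_j=W_j(\theta_j),\qquad \int_0^TD_j\,h_j(u_j)\,dt=\int_0^{\theta_j(T)}h_j(w_j)\,d\sigma .
\end{equation}

\begin{Lemma}\label{lem:schedules}
Every admissible control follows schedules $w_j$ that vanish outside $(0,\theta_j(T)]$. Conversely, every vector of schedules is followed by some admissible control.
\end{Lemma}

\begin{proof}
For the first claim, take $w_j=u_j\circ\theta_j^{-1}$ on $(0,\theta_j(T)]$. For the second, insert $V_j=W_j(\theta_j)$ into~\eqref{eq:xy}. This gives a locally Lipschitz system for $(\bx,\by,\bth)$, which we solve from $(\bS^0,\bI^0,\mathbf 0)$. Set $u_j=w_j(\theta_j)$. The substitution rule gives $V_j=\int_0^tD_ju_j\,ds$, so the corresponding states solve~\eqref{eq:sys} with the control $\bu$. By Theorem~\ref{thm:states} the solution stays bounded, and hence exists on all of $[0,T]$. As $\theta_j$ is strictly increasing once it leaves $0$, the control is admissible.
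\end{proof}

The next lemma carries the proof. It says that the damage depends on the primitives of the schedules in a Lipschitz manner, and falls when they rise. We put it to use first and prove it in \S\ref{subsec:lemmaproof}.

\begin{Lemma}\label{lem:compare}
Let $\bu$ and $\tilde\bu$ follow $\bw$ and $\tilde\bw$. Put $z_j(t)=(\tilde W_j-W_j)(\theta_j(t))$, where $\theta_j$ is the clock under $\bu$.
\begin{enumerate}
\item[(a)] $|G(\bu)-G(\tilde\bu)|\le K\sum_j\int_0^T|z_j|\,dt$.
\item[(b)] If $z_j\ge0$ for all $j$, then $G(\tilde\bu)\le G(\bu)$. If, in addition, type $i$ is effective, then
\[
G(\bu)-G(\tilde\bu)\ge\int_0^Tg_i\,z_i\,dt,
\]
where $g_i$ is positive on $(0,T)$ and does not depend on the controls.
\end{enumerate}
\end{Lemma}

\subsection{Structure of optimal patching}\label{subsec:structure}

Call type $i$ \emph{active} under a control if $D_i(t)>0$ for some $t$. The controls of the other types affect neither the states nor the cost. The same is true of the values of a control at finitely many times, so we describe controls up to such values. The following theorem is the corrected form of~\cite[Theorems 2 and 3]{EKSV}.

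\begin{Theorem}\label{thm:main}
In either setting, let $\bu$ be an optimal control under which no active type is degenerate. For each active type $i$, the control $u_i$ is non-increasing, and the following hold regardless of the shapes of the other patching costs.
\begin{enumerate}
\item[(a)] If $h_i$ is concave, there is a $t_i\in[0,T)$ such that $u_i=1$ on $(0,t_i)$ and $u_i=0$ on $(t_i,T]$.
\item[(b)] If $h_i$ is strictly convex, then $u_i$ is continuous. Either $u_i\equiv0$, or there are $0\le t_i^1<t_i^2\le T$ such that $u_i=1$ on $(0,t_i^1)$, $u_i$ is strictly decreasing on $[t_i^1,t_i^2]$, and $u_i=0$ on $[t_i^2,T]$.
\end{enumerate}
\end{Theorem}

Two principles are at work. Moving effort earlier always brings a gain, so in an optimal schedule it must also raise the patching cost. A small and brief delay does almost no harm, so it cannot save an appreciable amount of patching cost.

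\begin{proof}
Let $\bu$ follow schedules $w_j$ that vanish outside $(0,\theta_j(T)]$. Fix an active type $i$, and write $w,W,h,g,\theta$ for $w_i,W_i,h_i,g_i,\theta_i$, and $\Theta$ for $\theta_i(T)>0$. Steps 1--5 find the shape of $w$, and Step 6 returns to real time. If $i$ is inert, then $u_i$ does not affect the states, so optimality forces $w=0$ at its continuity points and the conclusions of Steps 1--5 are trivial. Assume therefore that $i$ is effective.

For any schedule $\tilde w$ that vanishes outside $(0,\Theta]$, put
\[
Z=\tilde W-W,\qquad \Delta=\int_0^\Theta\bigl(h(\tilde w)-h(w)\bigr)\,d\sigma .
\]
Replace $w_i$ by $\tilde w$, keep the other schedules, and let $\tilde\bu$ follow the result (Lemma~\ref{lem:schedules}). However fast the clocks now run, \eqref{eq:subst} shows that each type pays at most the cost of its entire schedule. Hence the patching cost rises by at most $\Delta$, and optimality gives $\Delta\ge G(\bu)-G(\tilde\bu)$. By Lemma~\ref{lem:compare},
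\begin{align}
\Delta&\ge\int_0^Tg(t)\,Z(\theta(t))\,dt\qquad\text{if } Z\ge0,\label{eq:advance}\\
\Delta&\ge-K\int_0^T|Z(\theta(t))|\,dt\qquad\text{in all cases.}\label{eq:delay}
\end{align}
The right side of~\eqref{eq:advance} is positive unless $Z\equiv0$. The right side of~\eqref{eq:delay} is $o(\varepsilon)$ as $\varepsilon\downarrow0$ if, on $[0,\Theta]$, $Z$ is $O(\varepsilon)$ and vanishes outside the $\varepsilon$-neighborhood of a fixed $\sigma\in(0,\Theta]$. This is because $\theta$ takes the value $\sigma$ only once, so the time it spends in that neighborhood tends to $0$.

\emph{Step 1 (swap): $w$ is non-increasing.} Suppose that $\sigma<\sigma'$ are continuity points in $(0,\Theta)$ with $w(\sigma)<w(\sigma')$. Interchange the pieces of $w$ on $[\sigma,\sigma+\varepsilon]$ and $[\sigma',\sigma'+\varepsilon]$. For small $\varepsilon$ this gives $Z\ge0$, $Z\not\equiv0$ and $\Delta=0$, contradicting~\eqref{eq:advance}. After changing finitely many values, we may thus take $w$ to be non-increasing and left-continuous on $(0,\Theta]$.

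\emph{Step 2 (cut): $w(\Theta)=0$.} Replace $w$ by $0$ on $(\Theta-\varepsilon,\Theta]$. Then $\Delta/\varepsilon\to-h(w(\Theta))$, while the right side of~\eqref{eq:delay} is $o(\varepsilon)$. Hence $h(w(\Theta))=0$, and so $w(\Theta)=0$.

\emph{Step 3 (pack): if $h$ is concave, then $w=\one_{(0,m]}$ with $m<\Theta$.} Take $m=W(\Theta)$ and $\tilde w=\one_{(0,m]}$. Then $\tilde W(\sigma)=\min(\sigma,m)\ge W(\sigma)$ for $\sigma\ge 0$. Concavity gives $h(w)\ge h(1)w$, so $\Delta\le0$. By~\eqref{eq:advance}, $Z\equiv0$, that is, $w=\tilde w$. Step 2 gives $m<\Theta$.

\emph{Step 4 (average): if $h$ is strictly convex, then $w$ is continuous on $(0,\Theta]$.} Suppose that $w$ jumps from $\alpha$ to $\gamma<\alpha$ at $\sigma\in(0,\Theta)$. Replace $w$ on $(\sigma-\varepsilon,\sigma+\varepsilon)$ by its mean over that interval. The right side of~\eqref{eq:delay} is $o(\varepsilon)$, whereas
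\[
\Delta/\varepsilon\;\to\;2h\bigl(\tfrac{\alpha+\gamma}{2}\bigr)-h(\alpha)-h(\gamma)<0 ,
\]
a contradiction.

\emph{Step 5 (tilt): $w$ has no plateau strictly between $0$ and $1$.} Suppose that $w=\alpha\in(0,1)$ on $(\sigma-\delta,\sigma+\delta)$. Add $\varepsilon$ on the left half of this interval and subtract $\varepsilon$ on the right half. Then $Z$ is $\varepsilon$ times a fixed non-negative tent function, so the right side of~\eqref{eq:advance} is a fixed positive multiple of $\varepsilon$. But $h$ is differentiable, so
\[
\Delta=\delta\bigl(h(\alpha+\varepsilon)+h(\alpha-\varepsilon)-2h(\alpha)\bigr)=o(\varepsilon),
\]
a contradiction.

\emph{Step 6: the clock of an active type starts at time $0$.} Only the replicative setting needs an argument. Let $\Lambda$ be the set of types $j$ for which $R_j$ vanishes on some initial interval of positive length, and let $[0,t_0]$ be such an interval common to all of them. For $j\in\Lambda$, every term of
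\[
\dot R_j=\sum_k\bar\beta_{kj}(S_j+\pi_{kj}I_j)\,R_ku_k
\]
vanishes almost everywhere on $(0,t_0)$. Consider a term with $k\notin\Lambda$. On $(0,T]$ we have $R_k>0$, and $u_k=w_k(\theta_k)$ is non-increasing by Step 1. By Theorem~\ref{thm:states}, the factor $\bar\beta_{kj}(S_j+\pi_{kj}I_j)$ is either always zero or always positive there. The term therefore vanishes on all of $(0,T]$. Hence $r=\sum_{j\in\Lambda}R_j$ satisfies $\dot r\le Kr$ and $r(0)=0$. So $r\equiv0$, and no type in $\Lambda$ is active.

Consequently $\theta$ is a continuous increasing bijection from $[0,T]$ to $[0,\Theta]$, and $u_i=w\circ\theta$ on $(0,T]$. Set $u_i(0)=w(0^+)$. Step 1 gives monotonicity, and Step 3 gives (a) with $t_i=\theta^{-1}(m)$. In case (b), $u_i$ is continuous and $u_i(T)=0$ by Steps 4 and 2. If $u_i\not\equiv0$, let $t_i^2$ be its first zero and $t_i^1$ the last time at which it equals $1$ (or $0$ if there is none). Then $t_i^1<t_i^2$, and Step 5 makes the decrease between them strict.
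\end{proof}

\begin{Remark}
The alternative $u_i\equiv0$ in (b), omitted in~\cite{EKSV}, does occur. For convex $h$, taking $\tilde w=0$ in~\eqref{eq:delay} gives $h'(0)W(\Theta)\le\int_0^\Theta h(w)\,d\sigma\le KT\,W(\Theta)$. Since $K$ does not depend on $h$, this forces $w=0$ once $h'(0)$ is large enough.
\end{Remark}

\subsection{Proof of Lemma~\ref{lem:compare}}\label{subsec:lemmaproof}

\begin{proof}
A tilde marks the quantities that belong to $\tilde\bu$. By~\eqref{eq:subst},
\begin{equation}\label{eq:dV}
\tilde V_j-V_j=z_j+\tilde W_j(\tilde\theta_j)-\tilde W_j(\theta_j).
\end{equation}

(a) Let $\rho(t)$ be the distance between $(\bx,\by,\bth)$ and $(\tilde\bx,\tilde\by,\tilde\bth)$, and let $\zeta=\sum_j|z_j|$. By~\eqref{eq:dV}, $|\tilde V_j-V_j|\le\rho+\zeta$. Hence~\eqref{eq:xy} gives $\rho(t)\le K\int_0^t(\rho+\zeta)\,ds$, and Gronwall's inequality gives $\rho\le K\int_0^T\zeta\,dt$. The integrands of $G(\bu)$ and $G(\tilde\bu)$ differ by at most $K(\rho+\zeta)$, and (a) follows.

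(b) We first show that the three quantities
\[
X_j=y_j-\tilde y_j,\qquad Y_j=X_j+q_j(x_j-\tilde x_j),\qquad \eta_j=\tilde\theta_j-\theta_j,
\]
which vanish at $t=0$, remain non-negative. We omit the subscript $j$ in the next four identities. The definitions give
\begin{align}
I-\tilde I&=e^{-C}X+(e^{-C}-e^{-\tilde C})\,\tilde y,\label{eq:dI}\\
\tilde R-R&=e^{-C}Y+(e^{-C}-e^{-\tilde C})\,\tilde y+(e^{-B}-e^{-\tilde B})\,\tilde x,\label{eq:dR}
\end{align}
while~\eqref{eq:xy} and $\dot q=-(b-c)q$ give
\begin{align}
\dot X&=\tilde a\,(Y-X)+(q-\tilde q)\,\tilde a\tilde x+qx\,(a-\tilde a),\label{eq:X}\\
\dot Y&=(b-c)(X-Y)+(q-\tilde q)\,\tilde a\tilde x.\label{eq:Y}
\end{align}

Let $n=\sum_j(X_j^-+Y_j^-+\eta_j^-)$. Since $z_j\ge0$ and $\tilde W_j$ is non-decreasing and $1$-Lipschitz, \eqref{eq:dV} gives $\tilde V_j-V_j\ge-n$. Because $0\le\pi_{kj}\le1$, each of $B_j$, $C_j$ and $B_j-C_j$ is a non-negative linear combination of the doses. So $e^{-B_j}-e^{-\tilde B_j}$, $e^{-C_j}-e^{-\tilde C_j}$ and $q_j-\tilde q_j$ are all at least $-Kn$. By~\eqref{eq:dI} and~\eqref{eq:dR}, the same bound holds for $I_j-\tilde I_j$ and $\tilde R_j-R_j$, and hence for $a_j-\tilde a_j$ and $\dot\eta_j=\tilde D_j-D_j$. Finally, $\tilde a_j\ge0$ and $b_j\ge c_j$, so~\eqref{eq:X} gives $\dot X_j\ge-Kn$ where $X_j<0$, and~\eqref{eq:Y} gives $\dot Y_j\ge-Kn$ where $Y_j<0$. Property~\ref{prop:sign} now yields $n\equiv0$. It follows that
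\[
\tilde V_j-V_j\ge z_j\ge0,\qquad \tilde\bI\le\bI,\qquad \tilde\bR\ge\bR .
\]

By Theorem~\ref{thm:states}, $\bI(t)$ and $\tilde\bI(t)$ lie in the cube $[\kappa t^M,1]^M$. Let $\mu(t)$ be the least value of the partial derivatives of $f$ on this cube. It is positive for $t>0$ and non-decreasing. For every $j$,
\begin{equation}\label{eq:gain}
G(\bu)-G(\tilde\bu)\ge\int_0^T\mu\,(I_j-\tilde I_j)\,dt\ge0 .
\end{equation}
Now let $i$ be effective, and take $j$ as in Definition~\ref{def:types}. If $\pi_{ij}>0$, then $\tilde C_j-C_j\ge\kappa z_i$, and~\eqref{eq:dI} gives $I_j-\tilde I_j\ge\kappa t^Mz_i$. By~\eqref{eq:gain}, we may take $g_i(t)=\kappa t^M\mu(t)$. If $\pi_{ij}=0$, then $q_j-\tilde q_j\ge\kappa z_i$, and $\tilde a_j\tilde x_j\ge\kappa t^M$ because $\beta_{kj}S_j^0>0$ for some $k$. So~\eqref{eq:X} gives $\dot X_j\ge-KX_j+\kappa t^Mz_i$, and by~\eqref{eq:dI},
\[
I_j(t)-\tilde I_j(t)\ge e^{-C_j(t)}X_j(t)\ge\kappa\int_0^ts^Mz_i(s)\,ds .
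\]
Exchanging the order of integration in~\eqref{eq:gain}, we may take $g_i(t)=\kappa t^M\int_t^T\mu(s)\,ds$.
\end{proof}

\section{Networks with Degenerate Types}\label{sec:degenerate}

The proof of Theorem~\ref{thm:main} is complete, and this section only examines its hypothesis. Lemmas 2 and 4 of~\cite{EKSV} deduce that the switching function of type $i$ is strictly decreasing from the positivity of certain terms in its derivative. Each of those terms contains a factor $\bar\beta_{ij}\beta_{kj}S_j$ or $\bar\beta_{ij}\pi_{ij}$, so that argument requires $i$ to be effective. The stated assumptions of~\cite{EKSV} do not ensure this. Beyond connectivity, their conditions on the rates ask only that for each $i$ with $R_i^0>0$ there be $j,k,l$ with $\bar\beta_{ij}>0$, $\beta_{ki}>0$ and $\beta_{il}S_l^0>0$. Most of the structure nevertheless survives.

\begin{Theorem}\label{thm:general}
In either setting, allow degenerate types. If an optimal control exists, then there is one in which, for every active type $i$, the control $u_i$ is non-increasing, has the form in Theorem~\ref{thm:main}(a) if $h_i$ is concave, and is continuous with $u_i(T)=0$ if $h_i$ is strictly convex. If every $h_j$ is concave, an optimal control exists.
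\end{Theorem}

\begin{proof}
Let $\bu$ be admissible, with schedules $w_j$ that vanish outside $(0,\theta_j(T)]$. If $h_j$ is concave, pack $w_j$ as in Step 3. Otherwise replace it by its non-increasing rearrangement on $(0,\theta_j(T)]$. The rearrangement has finitely many jumps, since these correspond to gaps in the essential range of $w_j$, which is a finite union of intervals. No $W_j$ decreases and no $\int h_j(w_j)\,d\sigma$ increases. By Lemma~\ref{lem:compare}(b) and~\eqref{eq:subst}, a control $\tilde\bu$ that follows the new schedules has $J(\tilde\bu)\le J(\bu)$.

If $\bu$ is optimal, then so is $\tilde\bu$. Its schedules, cut off at $\tilde\theta_j(T)$, are already non-increasing, and packed in the concave case. Steps 2, 4 and 6 apply to them, since those steps need only this monotonicity and~\eqref{eq:delay}. This proves the first claim.

If every $h_j$ is concave, then $\tilde u_j$ agrees with some $\one_{[0,t_j]}$ wherever $\tilde\theta_j>0$. It therefore suffices to minimize $J$ over $(t_1,\dots,t_M)\in[0,T]^M$. By Gronwall's inequality $J$ is continuous on this compact set, so the minimum is attained.
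\end{proof}

Compared with Theorem~\ref{thm:main}, this loses the strict decrease, and it describes one optimal control rather than all of them. Both losses are real, as two non-replicative examples show. A \emph{pair} consists of types $i$ and $i'$ with
\[
S_i^0=I_i^0=R_i^0=\tfrac13,\qquad S_{i'}^0=I_{i'}^0=\tfrac12,\qquad \beta_{ii}=1,\qquad\bar\beta_{ii'}=3 .
\]
All other rates and all healing efficacies are zero, and $f(\bI)=\sum_jI_j$. A network of pairs meets the stated assumptions of~\cite{EKSV}, but its types $i$ are degenerate. The infection does not depend on the control, and $R_{i'}=(1-e^{-U_i})/2$, where $U_i(t)=\int_0^tu_i\,ds$. Hence any smooth non-decreasing function $\ell$ of the $U_i$ can be realized as $L(\bR)$.

\begin{Example}[a plateau under a strictly convex cost]
Take one pair, $T=1$ and $h(u)=3u^2$. Choose a smooth $\ell$ with $0\le\ell'\le1$, $\ell=0$ on $[0,\frac1{50}]$, and $\ell(U)\ge U-\frac1{25}$. Up to a constant, $J=\int_0^1(u^2-\ell(U))\,dt$. This functional is weakly lower semicontinuous in $L^2$, so it has a minimizer among measurable controls. Every minimizer satisfies the first-order condition
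\[
u(t)=\tfrac12\int_t^1\ell'(U(s))\,ds ,
\]
and so is continuous, hence admissible. It is not identically zero, because $u\equiv\frac14$ gives $J\le\frac1{16}-\frac18+\frac1{25}<0$. Thus every optimal control equals a constant in $(0,\frac12]$ on $[0,\frac1{50}]$, and none has the form in Theorem~\ref{thm:main}(b).
\end{Example}

\begin{Example}[a late start under a linear cost]
Take two pairs, $T=20$, $h_1(u)=h_2(u)=3u$ and $\ell=\chi(U_1)\chi(U_2/3)$. Here $\chi$ is smooth and non-decreasing, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Up to a constant, $J=U_1(T)+U_2(T)-\int_0^T\ell\,dt$. By Theorem~\ref{thm:general}, some control with thresholds $(t_1,t_2)$ is optimal. The thresholds $(2,6)$ give $J\le8-14<0$, so $t_1>1$. Also $t_1\le2$, since raising $U_1$ beyond $2$ earns nothing. As $\ell=0$ for $t\le3$, replacing $u_1$ by $\one_{[1,1+t_1]}$ leaves $J$ unchanged. The new control is optimal and does not have the form in Theorem~\ref{thm:main}(a).
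\end{Example}

\section{Conclusion and Future Work}

We proved the structure theorem for optimal patching in clustered epidemics, in the absence of degenerate dispatchers, from one comparison lemma and five exchanges. Measuring each control against its own dispatcher-time lets the same argument serve replicative and non-replicative patching. The argument also shows that optimal controls exist when all patching costs are concave. We have not treated the alternative unicast cost of~\cite[\S V]{EKSV}, under which the cost of a schedule depends on the states of the recipients. It would be interesting to find a change of clock that handles that cost as well.

\appendices

\section{Proof of Theorem~\ref{thm:states}}

The right side of~\eqref{eq:sys} is a polynomial in the states with bounded measurable coefficients, so a unique local solution exists. On a compact interval of existence the states are bounded. Let $n$ be the sum of their negative parts. Each inflow term ($a_jS_j$ in $\dot I_j$, and both terms of $\dot R_j$) is a combination of states and products of two states with bounded non-negative coefficients. It is therefore at least $-An$ for some constant $A$. Each outflow term is a bounded multiple of the state being differentiated, so its absolute value is at most $An$ when that state is negative. By Property~\ref{prop:sign}, the states are non-negative. Since $S_j+I_j+R_j$ is constant, they lie in $[0,1]$ and the solution extends to $[0,T]$. In particular $\dot R_j\ge0$.

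Now $0\le a_j,b_j,c_j\le K$. The formula $S_j(t)=S_j^0\exp\bigl(-\int_0^t(a_j+b_j)\,ds\bigr)$ gives the bounds on $S_j$, and integrating the equation for $I_j$ gives
\[
I_j(t)\ge\kappa\Bigl(I_j^0+S_j^0\sum_k\beta_{kj}\int_0^tI_k\,ds\Bigr).
\]
Apply this along a shortest chain $j_0,\dots,j_d=j$ from an initially infected type. The result is $I_j(t)\ge\kappa t^d$ with $d<M$, and hence $I_j(t)\ge\kappa t^M$ on $[0,T]$ after adjusting $\kappa$. \qed

\end{document}
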